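\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fat}{\mathsf{fat}}
\newcommand{\Nseq}{\mathcal{N}^{\mathrm{seq}}}
\newcommand{\Nfix}{\mathcal{N}^{*}}

\title{Real Valued Stochastic Sequential Covers Need a Squared Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic sequential covers of Wu, Heidari, Grama and Szpankowski for real valued
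classes and $T$ i.i.d.\ features. A binary class with fixed design covers of polynomial size is now
known to have stochastic sequential covers of polynomial size. We show that this fails for classes
with three values. We exhibit a class with fixed design covers of size $T+1$ at scale $1/4$ whose
stochastic sequential covers have size $e^{\Omega(\log^2T)}$ at every scale below $1/2$, even when the
distribution is known. When the distribution is unknown, the bound holds even for covering one target
chosen before the sample. We then prove a matching upper bound: $\gamma$-fat shattering number $d$
implies covers of size $e^{O(d\log^2T)}$ at every fixed scale $\beta>\gamma$. The previous bound was
$e^{O(d\log^4T)}$ at scale $32\gamma$. Our scale is optimal, and so is the order $d\log^2T$ when
$\beta<2\gamma$. Finally, we show that the exponent of $\log T$ falls to $1+o(1)$ when
$\beta>14\gamma$.
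\end{abstract}

\textbf{Keywords:} online learning, stochastic sequential covering, fat-shattering, lower bounds

\section{Introduction}

In online learning with side information, a learner is shown a feature $\x_t\in\CX$, announces a
prediction $\hat y_t\in[0,1]$, and is charged $\ell(\hat y_t,y_t)$ once the label $y_t$ is disclosed.
After $T$ rounds it is compared with the best member of a class $\CH\subset[0,1]^{\CX}$. For features
drawn from an unknown member of a family $\mathcal P$ of distributions, \citet{wu2022} introduced the
expected worst case minimax regret
$$
\tilde r_T(\CH,\mathcal P)=\inf_{\text{learner}}\ \sup_{\mu\in\mathcal P}\ \E_{\x^T\sim\mu}
\left[\sup_{y^T}\left(\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{h\in\CH}\sum_{t=1}^T\ell(h(\x_t),y_t)\right)\right].
$$
They bound it by running an expert algorithm on a \emph{stochastic sequential cover}. This is a finite
set $\CG$ of functions on feature sequences such that, with probability $1-\delta$, every $h\in\CH$
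has a $g\in\CG$ with $|g(\x^t)-h(\x_t)|\le\beta$ for all $t\le T$.

An ordinary, or \emph{fixed design}, cover may depend on all of $\x^T$. A sequential cover must commit
to its values at time $t$ before the later features arrive. It is natural to ask what this costs.
\begin{quote}
\emph{If a class has fixed design covers of polynomial size, does it have stochastic sequential covers
of polynomial size, at the same scale, for i.i.d.\ features?}
\end{quote}
For binary classes this was left open by \citet{wu2022} and answered affirmatively by \citet{wu2026}.
For real valued classes, the best general bound known to us is still that of
\citet[Section~3.2]{wu2022}. In terms of the fat-shattering number, and with $\delta=1/T$, it reads
\begin{equation}\label{eq-old}
\log|\CG|\le O\big(\fat_{\beta/32}(\CH)\,\log^4T\,\log^4(1/\beta)\big).
\end{equation}
This paper answers the question negatively for real valued classes, and determines how far the
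constant $32$ and the exponent of $\log T$ in \eqref{eq-old} can be lowered.

\paragraph{Summary of results.}
Our main result is an explicit example.

\textbf{Theorem~\ref{th1} (Informally).} \textit{For every $d\ge1$ there are a $\{0,\frac12,1\}$-valued
class $\CH_d$ and a distribution $\nu_d$ with the following properties. The class has fixed design
covers of size $(T+1)^d$ at scale $1/4$. For large $T$, every stochastic sequential cover w.r.t.\
$\nu_d^T$, at any scale below $1/2$, satisfies $\log|\CG|\ge\frac1{50}\,d\log^2T$.}

The cover may depend on $\nu_d$, and its scale may be almost twice the fixed design scale. The extra
factor $\log T$ is therefore caused only by the need to commit sequentially. The proof chooses the
uncovered hypothesis after seeing the sample, as the definition permits. If the distribution is
unknown, this freedom is not needed.

\textbf{Theorem~\ref{th2} (Informally).} \textit{If $\log|\CG|\le\frac1{100}\log^2T$, then for some
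i.i.d.\ source and some fixed $h\in\CH_1$, the set $\CG$ misses $h$ with probability at least $1/2$.}

We next show that no class with the same fat-shattering number is substantially harder.

\textbf{Theorem~\ref{th3} (Informally).} \textit{For all $\beta>\gamma$, every class with
$\fat_\gamma(\CH)\le d$ has a stochastic sequential cover w.r.t.\ all i.i.d.\ distributions, at scale
$\beta$ and confidence $1/T$, with}
$$\log|\CG|\le O\Big(d\,\log^2T\,\log^4\frac{2}{\beta-\gamma}\Big).$$

Thus $32$ can be replaced in \eqref{eq-old} by any constant above $1$, and $\log^4T$ by $\log^2T$ at
the same time. No constant below $1$ is possible (Example~\ref{ex1}). For constants between $1$ and
$2$, the order $d\log^2T$ is tight (Corollary~\ref{cor1}). Our last result shows that the lower bound
cannot be extended to all constants.

\textbf{Theorem~\ref{th4} (Informally).} \textit{If $\fat_\gamma(\CH)<\infty$ and $\beta>14\gamma$,
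then $\CH$ has such covers at scale $\beta$ with $\log|\CG|\le(\log T)^{1+o(1)}$.}

In particular, for a fixed class and scale and the original constant $32$, the exponent $4$ of $\log T$
can be replaced by any number above $1$. Indicators of single points rule out every number below $1$.

\paragraph{Related work.}
Learning with i.i.d.\ features and adversarial labels goes back to \citet{lazaric2009}, and sequential
covers for adversarial features to \citet{bendavid2009} and \citet{rakhlin2010}. The closest work to
ours is \citet{wu2026}. Besides the binary theorem, it gives a class of pseudo-dimension one that needs
$\log|\CG|=\Omega(\log^2T)$ at the \emph{vanishing} scale $1/T$ when the distribution is
\emph{unknown}. Theorem~\ref{th1} has a constant scale, three values and a known distribution.

Fixed design covers were bounded through fat-shattering by \citet{alon1997} and \citet{rudelson2006}.
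\citet{aiyer2026} showed that finite $\fat_\gamma$ gives log-size $O(\log^2T)$ at scales above $\gamma$
and $O(\log T)$ at scales above $4\gamma$. They also proved a lower bound $(\log T)^{2-o(1)}$ at scales
below $2\gamma$. Such a bound passes to stochastic sequential covers by sampling uniformly from the
hard design, but it cannot separate the two kinds of cover. Our example can be read as a partial
concept class in the sense of \citet{alon2021}, with $1/2$ meaning ``undefined''. Partial classes whose
disambiguations can be small but must have large VC-dimension appear in \citet{cheung2023} and, built
from random graphs, in \citet{graphs2026}. The latter class has Littlestone dimension one, so it has
small sequential covers even for adversarial features.

Our upper bounds combine several known devices. Pairs of a shattered set and a witness were counted by
\citet{alon1997}. Prediction by comparing numbers of shattered sets is used by \citet{hanneke2012} and
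\citet{alon2021}. Indexing experts by their errors is due to \citet{bendavid2009}. We take the reversed
martingale from \citet{wu2022}, and Lemma~\ref{lem-s}(iv) parallels the incidence count of
\citet{wu2026}. The binary proofs in the last two papers take a union bound over the traces of $\CH$.
A real valued class can have exponentially many traces, and we replace that step by an average over
independent subsamples.

\section{Problem Formulation}

Logarithms are natural unless marked otherwise. We take $\CX$ to be countable, which serves only to
avoid measurability conditions. A \emph{sequential function} is a map $g:\CX^*\to[0,1]$. It
\emph{$\beta$-covers} $h$ on $\x^T$ if $|g(\x^t)-h(\x_t)|\le\beta$ for all $t\in[T]$.

\begin{definition}[\citealp{wu2022}]
A set $\CG$ of sequential functions is a \emph{stochastic sequential cover} of $\CH$ w.r.t.\
$\mathcal P$, at scale $\beta$ and confidence $\delta$, if for every $\mu\in\mathcal P$
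$$\Pr\nolimits_{\x^T\sim\mu}\big[\text{every }h\in\CH\text{ is $\beta$-covered on $\x^T$ by some }g\in\CG\big]\ge1-\delta.$$
We write $\Nseq_\beta(\CH,T,\delta)$ for the least size of such a set when $\mathcal P$ consists of all
i.i.d.\ distributions.
\end{definition}

A set $\mathcal F\subset[0,1]^{\CX}$ is a \emph{fixed design cover} of $\CH$ on $\x^T$ at scale
$\alpha$ if every $h\in\CH$ is within $\alpha$ of some $f\in\mathcal F$ at all of $\x_1,\dots,\x_T$. Let
$\Nfix_\alpha(\CH,T)$ be the least size of such a set, maximized over $\x^T$.

The class $\CH$ \emph{$\gamma$-shatters} $\x^n$ with \emph{witness} $u^n$ if for every $I\subset[n]$
some $h\in\CH$ has $h(\x_i)\ge u_i+\gamma$ for $i\in I$ and $h(\x_i)\le u_i-\gamma$ for $i\notin I$. The
largest such $n$ is $\fat_\gamma(\CH)$. This number says nothing about covers at scales below $\gamma$.

\begin{example}\label{ex1}
Let $\beta<c<\min\{\gamma,1/2\}$, and let $\CH$ consist of all functions $\mathbb N\to\{0,2c\}$. Then
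$\fat_\gamma(\CH)=0$. Under the uniform distribution on a large enough set the $T$ features are
distinct with probability above $\delta$, so $\Nseq_\beta(\CH,T,\delta)\ge2^T$ for every $\delta<1$.
\end{example}

\section{Lower Bounds via Chains of Integers}\label{sec-lower}

For nonnegative integers $v,v'$, write $v\lhd v'$ if the binary digit of $v'$ in position $v$ is $1$.
This implies $v<v'$, and it is the adjacency relation of the graph of \citet{rado1964}. A \emph{chain}
is a finite, possibly empty, set $C$ with $v\lhd v'$ for all $v<v'$ in $C$. Define
$$
h_C(v)=\begin{cases}1&\text{if }v\in C,\\
1/2&\text{if }v\notin C\text{ and }v\lhd v'\text{ for some }v'\in C,\\
0&\text{otherwise.}\end{cases}
$$
Let $\CH_1$ be the class of all $h_C$. Let $\CH_d$ be the class of all functions
$(i,v)\mapsto h_{C_i}(v)$ on $[d]\times\mathbb N$, where $C_1,\dots,C_d$ are chains. We call $i$ the
\emph{copy} of the feature $(i,v)$.

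\begin{lemma}\label{lem-fix}
We have $\Nfix_{1/4}(\CH_d,T)\le(T+1)^d$, and $\fat_\gamma(\CH_d)\le d$ for all $\gamma>1/4$.
\end{lemma}
\begin{proof}
It suffices to treat $d=1$. Let $S$ be a set of at most $T$ integers. For $v'\in S$, let $f_{v'}(v)$ be
$3/4$ if $v=v'$ or $v\lhd v'$, and $1/4$ otherwise. If $C\cap S=\emptyset$, the constant $1/4$ covers
$h_C$ on $S$. Otherwise let $v'=\max(C\cap S)$. Where $f_{v'}=3/4$ we have $h_C\ge1/2$. All other
points of $S$ lie outside $C$, so there $h_C\le1/2$. Hence $f_{v'}$ covers $h_C$ on $S$.

Shattering $v<v'$ with $\gamma>1/4$ requires both patterns $(1,1)$ and $(0,1)$. The first forces
$v\lhd v'$ and the second forbids it.
\end{proof}

We place the features on rapidly growing \emph{levels}. Set $p_1=1$, $p_{k+1}=2^{p_k+1}$, and
$X_k=\{2^{p_k},\dots,2^{p_k+1}-1\}$. The elements of $X_k$ lie strictly between $p_k$ and $p_{k+1}$.
This gives two properties.
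\begin{itemize}
\item[(L1)] If $v'$ is uniform on $X_l$, the events $\{v\lhd v'\}$ for $v\in X_1\cup\dots\cup X_{l-1}$
are independent, each with probability $1/2$.
\item[(L2)] If $v\in X_k$, $v'\in X_l$ and $v\lhd v'$, then $k<l$.
\end{itemize}
Throughout this section $T$ is large, $K=\lfloor\frac1{10}\log_2T\rfloor$, and $Z_k=X_{K+k}$ for
$k\in[K]$. Since $p_k\ge2^{k-1}$, we have
$$2^K\le T^{1/10},\qquad K\ge\tfrac1{10}\log T,\qquad|Z_k|\ge2^{2^K}\ge T^3.$$

\subsection{Lower Bound with a Known Distribution}

Let $\nu_d$ be the following distribution, which does not depend on $T$. Choose the copy uniformly from
$[d]$, choose level $k\ge1$ with probability $\frac1{k(k+1)}$, and choose $v$ uniformly from $X_k$.

\begin{theorem}\label{th1}
For every $\delta<1$ there is $T_0$ such that the following holds for all $T\ge T_0$, $d\le T^{1/10}$
and $\beta<1/2$. Every stochastic sequential cover $\CG$ of $\CH_d$ w.r.t.\ $\{\nu_d^T\}$, at scale
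$\beta$ and confidence $\delta$, satisfies
$$\log|\CG|\ge\tfrac1{50}\,d\log^2T.$$
\end{theorem}

The cover of Lemma~\ref{lem-fix} reads all its values from the largest element of the chain. We arrange
for that element to arrive last. While a sequential function works on one level, the digits of the
later elements are still random. If it exceeds $1/2$ at many points of the level, one of them will
receive the value $0$, however the chain is continued. It must therefore guess a short list that
contains the chain element of this level. Each guess costs order $\log T$ bits, and there are order
$\log T$ levels.

\begin{proof}[Proof of Theorem~\ref{th1}]
Suppose $\log|\CG|<\frac1{50}d\log^2T$, so that $|\CG|<T^{dK/5}$. We show that some hypothesis is
uncovered with probability $1-o(1)$, uniformly in $d$, $\beta$ and $\CG$. We use the Chernoff bound in
the form that a binomial variable of mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$.

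Take $K$ consecutive time windows of length $\lfloor T/K\rfloor$. Let $S_{i,k}$ be the set of times $t$
in window $k$ with $\x_t\in\{i\}\times Z_k$. Its expected size is at least
$\lfloor T/K\rfloor/(6dK^2)\ge2T^{4/5}$. With probability $1-o(1)$ all these sets therefore have size
at least $T^{4/5}$. Condition on copies and levels of $\x_1,\dots,\x_T$ for which this holds. The
integer coordinates $v_t$ of the features are then independent and uniform on their levels. For
$g\in\CG$ put
$$R_{g,i,k}=\{v_t:\ t\in S_{i,k},\ g(\x^t)>1/2\}.$$
We claim that the following hold with probability $1-o(1)$.
\begin{itemize}
\item[(a)] The integers $v_t$ with $t\in\bigcup_{i,k}S_{i,k}$ are distinct.
\item[(b)] For all $i,k$ and all choices of $t_l\in S_{i,l}$ for $l<k$, at least $T^{7/10}$ times
$t\in S_{i,k}$ satisfy $v_{t_l}\lhd v_t$ for every $l<k$.
\item[(c)] For all $g,i,k$ with $|R_{g,i,k}|>\sqrt T$ and all choices of $t_l\in S_{i,l}$ for $l>k$, at
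least two elements $v\in R_{g,i,k}$ satisfy $v\lhd v_{t_l}$ for no $l>k$.
\end{itemize}
Statement (a) fails with probability at most $T^2/T^3$. For one choice in (b), condition on the
$v_{t_l}$. By (L1) the count is binomial with mean at least $2^{1-K}T^{4/5}\ge2T^{7/10}$. For one choice
in (c), condition on the features up to the end of window $k$. Because $g$ is sequential, this fixes
$R_{g,i,k}$ and leaves the $v_{t_l}$ independent and uniform. By (L1) the count is binomial with mean at
least $2^{-K}\sqrt T\ge T^{2/5}$. Each choice thus fails with probability at most $e^{-T^{2/5}/8}$.
There are at most $(|\CG|+1)dKT^K=e^{O(T^{1/10}\log^2T)}$ choices, which proves the claim.

Fix a sample satisfying (a)--(c). Say that $g$ \emph{selects} $t\in S_{i,k}$ if $v_t\in R_{g,i,k}$ and
$|R_{g,i,k}|\le\sqrt T$. By (a), each $g$ selects at most $\sqrt T$ times from each $S_{i,k}$. We choose
times $t_{i,k}\in S_{i,k}$ one by one, in increasing order of $k$, and call $g$ \emph{alive} if it
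selects all times chosen so far. By (b), at least $T^{7/10}$ candidates for $t_{i,k}$ make
$\{v_{t_{i,1}},\dots,v_{t_{i,k}}\}$ a chain. By averaging, one of them is selected by at most a
fraction $T^{-1/5}$ of the functions alive, and we take that one. After all $dK$ steps at most
$|\CG|T^{-dK/5}<1$ functions are alive, so none is.

Let $h\in\CH_d$ be given by the chains $C_i=\{v_{t_{i,k}}:k\in[K]\}$, and suppose that $g\in\CG$
$\beta$-covers $h$. Then $g$ exceeds $1/2$ at every time $t_{i,k}$. Since $g$ is not alive,
$|R_{g,i,k}|>\sqrt T$ for some $i,k$. By (c) there is $v\in R_{g,i,k}$, different from $v_{t_{i,k}}$,
such that $v\lhd v_{t_{i,l}}$ fails for all $l>k$. By (L2) it also fails for $l\le k$. Hence $h(i,v)=0$,
although $g$ exceeds $1/2$ at a time when the feature is $(i,v)$. This is a contradiction.
\end{proof}

\subsection{Lower Bound with a Fixed Target}

\citet{wu2022} also consider an average case regret, in which the comparator is fixed before the
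features are drawn. The matching notion of cover only has to cover each single $h$ with high
probability. This weaker requirement does not remove the squared logarithm.

\begin{theorem}\label{th2}
Let $T$ be sufficiently large and $\beta<1/2$. Let $\CG$ be a set of sequential functions with
$\log|\CG|\le\frac1{100}\log^2T$. Then there are $h\in\CH_1$ and a distribution $\nu$ on at most $T$
points such that
$$\Pr\nolimits_{\x^T\sim\nu^T}\big[\text{some }g\in\CG\ \beta\text{-covers }h\text{ on }\x^T\big]\le1/2.$$
\end{theorem}
\begin{proof}
We plant a chain among random decoys, and give the levels decreasing masses so that the chain arrives
roughly in order. Let $m=\lceil T^{3/5}\rceil$ and $r=\lfloor T^{1/5}\rfloor$. Draw the following
independently:
\begin{itemize}
\item integers $v_{k,j}$ uniform on $Z_k$, for $(k,j)\in[K]\times[m]$;
\item indices $j_1,\dots,j_K$ uniform on $[m]$;
\item i.i.d.\ pairs $\xi_1,\xi_2,\ldots\in[K]\times[m]$, where $(k,j)$ has probability proportional to
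$8^{-k}$.
\end{itemize}
Put $\x_t=v_{\xi_t}$, and let $A$ be the event that $C=\{v_{k,j_k}:k\in[K]\}$ is a chain. By (L1), $A$
is independent of the $j_k$ and the $\xi_t$, and $\Pr[A]=2^{-K(K-1)/2}\ge T^{-K/20}$.

Let $\tau_k$ be the first time at which $\xi_t=(k,j_k)$. Call $k$ \emph{early} if $\tau_k<\tau_l$ for
all $l>k$. Let $D$ be the event that more than $K/2$ levels are early, all $\tau_k$ are at most $T$, and
the $v_{k,j}$ are distinct. A level fails to be early with probability
$\sum_{l=k+1}^K8^{-l}/\sum_{l=k}^K8^{-l}\le1/8$, so the first condition fails with probability at most
$1/4$. Every pair has probability at least $8^{-K}/m\ge T^{-9/10}/2$, so the second fails with
probability $o(1)$. Both conditions are independent of $A$. Given $A$, the $v_{k,j}$ with $j\ne j_k$
are still uniform and independent of everything else, so the third fails with conditional probability
at most $Km^2/T^3$. Thus $\Pr[D\mid A]\ge3/4-o(1)$.

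For $g\in\CG$ and $k\in[K]$, consider the indices $j$ such that $(k,j)$ first appears at a time $t\le T$
and $g(\x^t)>1/2$ at that time. Let $R_{g,k}$ consist of the first $r$ of them to appear, or all of them
if there are fewer. We bound the unconditional probabilities of two kinds of events.

Let $E_g$ be the event that $j_k\in R_{g,k}$ for at least $K/2$ levels $k$. The sets $R_{g,k}$ are
independent of $j_1,\dots,j_K$, so $\Pr[E_g]\le2^K(r/m)^{K/2}\le2^KT^{-K/5}$.

Let $F_{g,k}$ be the event that $R_{g,k}$ reaches size $r$ before every $\tau_l$ with $l>k$, that the
integers $v_{k,j}$ with $j\in R_{g,k}$ are distinct, and that each of them satisfies
$v_{k,j}\lhd v_{l,j_l}$ for some $l>k$. Condition on everything except the $v_{l,j_l}$ with $l>k$. This
decides whether the first two requirements hold, and if they do, it fixes $R_{g,k}$. By (L1),
$\Pr[F_{g,k}]\le(1-2^{-K})^r\le e^{-T^{1/10}/2}$.

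Since $|\CG|\le T^{K/10}$, the probability given $A$ that any $E_g$ or $F_{g,k}$ occurs is at most
$$T^{K/20}\,T^{K/10}\big(2^KT^{-K/5}+Ke^{-T^{1/10}/2}\big)=o(1).$$

Now suppose that $A$ and $D$ occur, that $g$ $\beta$-covers $h_C$, and that $E_g$ does not occur. Then
$j_k\notin R_{g,k}$ for some early $k$. Since $g(\x^{\tau_k})>1/2$, the set $R_{g,k}$ reached size $r$
before time $\tau_k$. For $j\in R_{g,k}$ we have $v_{k,j}\notin C$ and $h_C(v_{k,j})\ne0$. By (L2),
$F_{g,k}$ occurs. Hence, given $A$, the function $h_C$ is covered with probability at most $1/4+o(1)$.

Fix values of the $v_{k,j}$ and $j_k$ for which $A$ holds and this probability is at most $1/2$. The
features are then i.i.d.\ on at most $Km\le T$ points, and we take $h=h_C$.
\end{proof}

\section{Upper Bounds via Counting Shattered Sets}\label{sec-upper}

In this section $\fat_\gamma(\CH)\le d$ with $d\ge1$, and $T\ge2$. We first set up tools common to both
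upper bounds. We will let the cover consult an \emph{auxiliary sample} $\z_1,\z_2,\dots$, drawn
independently from the same distribution $\nu$ as the features.

\begin{lemma}\label{lem-aux}
Suppose that for every $\nu$, with probability at least $1-\delta$, every $h\in\CH$ is $\beta$-covered
on $\x^T$ by a member of a set $\CG$ of functions of the form $g(\x^t,\z^{t-1})$. Then
$\Nseq_\beta(\CH,T,2\delta)\le|\CG|^2$.
\end{lemma}
\begin{proof}
Run one member of $\CG$ on the odd positions, with the even positions as its auxiliary sample. Run
another with the roles exchanged. This defines a sequential function, because the $t$-th position of
either parity is preceded by at least $t-1$ positions of the other. Take all pairs and apply a union
bound.
\end{proof}

For a mesh $\eta\in(0,1)$, let $\Gamma$ consist of $1$ and the multiples of $\eta$ in $[0,1]$. Put
$Q=|\Gamma|\le1/\eta+2$ and $L=2\log(Q+1)$. For $V\subset\CH$ and $P=(z_1,\dots,z_n)$, let $s(V,P)$ be
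the number of pairs $(I,u)$, with $I\subset[n]$ and $u\in\Gamma^I$, such that $V$ $\gamma$-shatters
$(z_i)_{i\in I}$ with witness $u$. The pair with $I=\emptyset$ is counted exactly when $V\ne\emptyset$.
The count is monotone in $V$ and does not depend on the order of $P$. Write $Px$ for $P$ with $x$
appended, and set
$$
\iota(V,P,x)=1-\frac{s(V,P)}{s(V,Px)},\qquad V^{\pm}_{x,u}=\{h\in V:\ \pm(h(x)-u)\ge\gamma\},
$$
with $\iota(\emptyset,P,x)=0$.

\begin{lemma}\label{lem-s}
For nonempty $V\subset\CH$, $P=(z_1,\dots,z_n)$, $x\in\CX$ and $u\in\Gamma$:
\begin{itemize}
\item[(i)] $1\le s(V,P)\le(1+nQ)^d$;
\item[(ii)] $s(V^+_{x,u},P)+s(V^-_{x,u},P)\le s(V,Px)$;
\item[(iii)] $s(V,Px)\le(Q+1)s(V,P)$ and $\log s(V,Px)-\log s(V,P)\le L\,\iota(V,P,x)$;
\item[(iv)] $\sum_{i=1}^n\iota(V,P_{-i},z_i)\le d$, where $P_{-i}$ omits the $i$-th entry.
\end{itemize}
\end{lemma}
\begin{proof}
Counted pairs have $|I|\le d$, which gives (i). A pair counted on the left of (ii) is counted by
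$s(V,P)$. If it is counted twice, then $V$ also shatters its extension by $x$ with witness $u$. This
gives (ii). Deleting $x$ from a counted pair leaves a counted pair, which gives the first part of
(iii). Hence $\iota\le Q/(Q+1)$, and convexity yields
$-\log(1-\iota)\le\frac{Q+1}{Q}\log(Q+1)\,\iota\le L\iota$. Finally, the $i$-th term in (iv) is the
fraction of pairs counted by $s(V,P)$ that have $i\in I$. The sum is therefore the average of $|I|$.
\end{proof}

For an integer $B$, we deal the auxiliary sample into $B$ subsamples and average over them:
\begin{equation}\label{eq-psi}
P^b_n=(\z_b,\z_{B+b},\dots,\z_{(n-1)B+b}),\qquad
\Psi_n(V)=\frac1B\sum_{b=1}^B\log s(V,P^b_n).
\end{equation}
Here $\Psi_n(\emptyset)=-\infty$. For nonempty $V$ we have $\Psi_n(V)\ge0$ and $\Psi_0(V)=0$. We also
need a standard martingale bound.

\begin{lemma}\label{lem-mart}
Let $Y_1,\dots,Y_n\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, and let
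$q_i=\E[Y_i\mid\mathcal F_{i-1}]$. For $\lambda>0$, each of the inequalities
$\sum Y_i\le2\sum q_i+\lambda$ and $\sum q_i\le2\sum Y_i+2\lambda$ fails with probability at most
$e^{-\lambda}$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum(Y_i-2q_i)$ and
$\exp\sum(q_i/2-Y_i)$ have mean at most $1$. Apply Markov's inequality.
\end{proof}

\subsection{Stochastic Cover at the Optimal Scale}

\begin{theorem}\label{th3}
Let $0<\gamma<\beta\le1$, $\eta=\beta-\gamma$ and $\fat_\gamma(\CH)\le d$. For all $\delta\in(0,1)$,
$$
\log\Nseq_\beta(\CH,T,\delta)\le O\big(d\log^2T\,\log^4(2/\eta)+\log^2(2/\eta)\log(1/\delta)\big),
$$
where $O$ hides an absolute constant.
\end{theorem}

We predict so that each error lowers $\Psi$ by a constant, and we index the cover by the errors. The
difficulty is that $\Psi$ also rises as the auxiliary sample grows, and the rise must be bounded for all
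error sequences at once. For $M$ errors the union bound costs order $M\log T$, which exceeds the gain
of order $M$. Averaging over $B\approx\log T$ subsamples divides this cost by $B$. In exchange there
are about $Bd\log T$ features at which we cannot predict. The cover can recognize these features, so it
pays only for their values and not for their positions.

\begin{proof}[Proof of Theorem~\ref{th3}]
Let $B=\lceil16L\log(4TQ)\rceil$. Cut $[T]$ into $N=\lceil T/B\rceil$ consecutive \emph{rounds} of
length $B$, the last possibly shorter. A \emph{record} is a set of triples
$(t,u,\sigma)\in[T]\times\Gamma\times\{+,-\}$ with at most one triple in each round. A round that
contains a triple is \emph{marked}. A record defines classes $V_1=\CH$ and
$$
V_{n+1}=\begin{cases}(V_n)^\sigma_{\x_t,u}&\text{if round $n$ contains the triple }(t,u,\sigma),\\
V_n&\text{if round $n$ is unmarked.}\end{cases}
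$$
Thus $V_n$ depends only on the features before round $n$. Put
$\iota_n(x)=\frac1B\sum_b\iota(V_n,P^b_{n-1},x)$. Call $x$ \emph{hard} in round $n$ if
$\iota_n(x)>1/6$, and \emph{easy} otherwise.

\emph{Prediction at easy features.}
Let $V=V_n$ be nonempty and let $x$ be easy. Call $V'\subset V$ \emph{light} if
$\Psi_{n-1}(V')\le\Psi_{n-1}(V)-1/8$. Fix $u\in\Gamma$ and consider the two ratios
$s(V^\pm_{x,u},P^b_{n-1})/s(V,P^b_{n-1})$, which are at most $1$. At least half of the indices $b$ have
$\iota(V,P^b_{n-1},x)\le1/3$. For these, Lemma~\ref{lem-s}(ii) shows that the ratios have sum at most
$3/2$, and hence product at most $9/16$. Therefore
$$\Psi_{n-1}(V^+_{x,u})+\Psi_{n-1}(V^-_{x,u})\le2\Psi_{n-1}(V)-\log(4/3).$$
Since $\log(4/3)>1/4$, one of the two classes is light.

The \emph{prediction} at $x$ is the least $\hat u\in\Gamma$ for which $V^+_{x,\hat u}$ is light. It
exists because $V^+_{x,1}=\emptyset$. Let $h\in V$. If $h(x)>\hat u+\beta$, then $h$ lies in the light
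class $V^+_{x,\hat u}$. If $h(x)<\hat u-\beta$, then $\hat u$ has a predecessor $u'\ge\hat u-\eta$ in
$\Gamma$. In this case $h$ lies in $V^-_{x,u'}$, which is light because $V^+_{x,u'}$ is not.

\emph{The covering functions.}
A record and a string over $\Gamma$ define a function $g(\x^t,\z^{t-1})$. In marked rounds and at hard
features it outputs the next unused symbol of the string. At all other times it outputs the
prediction. It outputs $0$ whenever these instructions are undefined.

Given the samples and $h\in\CH$, build a record round by round. If some easy feature of round $n$ has a
prediction that differs from the value of $h$ by more than $\beta$, take the first one, and add the
triple that names a light class containing $h$. Otherwise leave the round unmarked. Then $h\in V_n$ for
all $n$. Let $M$ be the number of triples, and $D$ the number of times in unmarked rounds at which the
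feature is hard. As $\eta\le\beta$, this record and a suitable string of length $MB+D$ give a function
that $\beta$-covers $h$. It remains to bound $M$ and $D$ for all $h$ at once.

\emph{Concentration for a fixed record.}
Fix any record with $M$ triples, define $D$ as above, and let $\lambda=M\log(4TQ)+\log(12/\delta)$. Put
$$
Y_{n,b}=\iota(V_{n+1},P^b_{n-1},\z_{(n-1)B+b}),\qquad Y=\sum_{n\le N}\sum_{b\le B}Y_{n,b},\qquad
W=B\sum_{n\text{ unmarked}}\int\iota_n\,d\nu.
$$
By Lemma~\ref{lem-mart}, each of the following fails with probability at most $e^{-\lambda}$:
\begin{equation}\label{eq-three}
Y\le2Bd(1+\log T)+\lambda,\qquad W\le2Y+2\lambda,\qquad D\le12W+\lambda.
\end{equation}
For the first, condition on $\x^T$, which fixes all $V_n$, and on the multiset of entries of each
$P^b_N$. Reveal each subsample from its last entry to its first. By Lemma~\ref{lem-s}(iv), $Y_{n,b}$
has conditional mean at most $d/n$. For the second, condition on $\x^T$ and reveal the auxiliary sample
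in its natural order. In an unmarked round $V_{n+1}=V_n$, so the conditional means of
$Y_{n,1},\dots,Y_{n,B}$ add up to $B\int\iota_n\,d\nu$. For the third, condition on the auxiliary sample
and reveal the features in order. A feature of round $n$ is hard with conditional probability at most
$6\int\iota_n\,d\nu$.

There are at most $(2TQ)^M$ records with $M$ triples. So \eqref{eq-three} holds for all records except
with probability $\sum_{M\ge0}3\cdot2^{-M}\delta/12=\delta/2$.

\emph{Size of the cover.}
Assume this event and take the record built for $h$. Passing from $\Psi_{n-1}(V_n)$ to
$\Psi_{n-1}(V_{n+1})$ loses at least $1/8$ in a marked round and nothing otherwise. By
Lemma~\ref{lem-s}(iii), passing on to $\Psi_n(V_{n+1})$ gains at most $\frac LB\sum_bY_{n,b}$. Since
$\Psi_0(V_1)=0$ and $\Psi_N(V_{N+1})\ge0$, we get $MB\le8LY$. By \eqref{eq-three} and the choice of $B$,
$$MB\le16LBd(1+\log T)+\tfrac12MB+8L\log(12/\delta).$$
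Let $\Delta=Bd(1+\log T)+\log(12/\delta)$. Then $MB\le32L\Delta$, so $M\log(4TQ)\le2\Delta$ and
$\lambda\le3\Delta$. Now \eqref{eq-three} gives $Y\le5\Delta$, $W\le16\Delta$ and $D\le195\Delta$.

Let $\CG$ consist of the functions defined by records with $M\log(4TQ)\le2\Delta$ and strings of length
$\lfloor(32L+195)\Delta\rfloor$. Then $\log|\CG|=O(L^2\Delta)$. Since $B=O(L^2\log T)$ and
$L=O(\log(2/\eta))$, Lemma~\ref{lem-aux} completes the proof.
\end{proof}

Together with Section~\ref{sec-lower}, this determines the worst case order.

\begin{corollary}\label{cor1}
Fix $\delta\in(0,1)$ and $0<\gamma<\beta<\min\{2\gamma,1/2\}$. For large $T$ and $1\le d\le T^{1/10}$,
$$\sup_{\CH:\ \fat_\gamma(\CH)\le d}\ \log\Nseq_\beta(\CH,T,\delta)=\Theta(d\log^2T).$$
The same holds with $\delta=1/T$, and also if the supremum is restricted to classes with
$\Nfix_\gamma(\CH,T)\le(T+1)^d$.
\end{corollary}
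\begin{proof}
The upper bound is Theorem~\ref{th3}. For the lower bound choose $c$ with
$\beta<c<\min\{2\gamma,1/2\}$, and multiply the functions of $\CH_d$ by $2c$. By Lemma~\ref{lem-fix},
the new class has $\fat_\gamma\le d$ and fixed design covers of size $(T+1)^d$ at scale $c/2<\gamma$. A
sequential cover of it at scale $\beta$, divided by $2c$ and truncated at $1$, covers $\CH_d$ at scale
$\beta/(2c)<1/2$. Apply Theorem~\ref{th1}.
\end{proof}

A class with polynomial fixed design covers at scale $\alpha$ has $\fat_\gamma<\infty$ for every
$\gamma>\alpha$. By Theorem~\ref{th3} it has sequential covers of size $e^{O(\log^2T)}$ at every scale
above $\alpha$. At these scales, the separation in Theorem~\ref{th1} is thus the largest possible.

\subsection{Stochastic Cover at Coarser Scales}

\begin{theorem}\label{th4}
Let $\fat_\gamma(\CH)<\infty$, $\beta>14\gamma$ and $\epsilon>0$. There is a constant $C$, depending on
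$\CH,\gamma,\beta$ and $\epsilon$, such that for all $T\ge2$ and $\delta\in(0,1)$
$$\log\Nseq_\beta(\CH,T,\delta)\le C\big((\log T)^{1+\epsilon}+\log(1/\delta)\big).$$
\end{theorem}

The full proof is in Appendix~\ref{app-th4}; we describe the idea here. In Theorem~\ref{th3}, an error
costs order $\log T$ bits and lowers the potential by a constant. For the same cost we can name an
element of a fixed design cover of the past, which approximates the target on most of $\CX$. Outside a
small region, a large error of this approximation lowers the potential by about $w$, for a parameter
$w$ of our choice. Only $O(\log T/w)$ such errors can then occur. Between two updates the small region
receives $e^{O(w)}$ features, and we cover these recursively.

\section{Conclusions and Further Questions}

For real valued classes, stochastic sequential covers can be quasi-polynomially larger than fixed design
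covers, in contrast with the binary case. For classes with finite $\fat_\gamma$ and scales $\beta<1/2$,
the worst case log-size is of order $T$ when $\beta<\gamma$, of order $\log^2T$ when
$\gamma<\beta<2\gamma$, and $(\log T)^{1+o(1)}$ when $\beta>14\gamma$.

We do not know where between $2\gamma$ and $14\gamma$ the exponent changes, or whether polynomial size
is attainable once $\beta/\gamma$ is a large constant. Our lower bounds concern covers. They limit the
regret bounds that can be derived from the size of a cover, and we do not claim that they bound
$\tilde r_T$ itself from below.

\appendix

\section{Proof of Theorem~\ref{th4}}\label{app-th4}

We use the following fixed design bounds. They are stated in our normalization: our $\fat_\gamma$ is
written $\mathrm{fat}_{2\gamma}$ in the cited paper.

\begin{lemma}[{\citealp[Theorem~2]{aiyer2026}}]\label{lem-aiyer}
Let $\CH\subset[0,1]^{\CX}$ have $\fat_\gamma(\CH)<\infty$. As $n\to\infty$, we have
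$\log\Nfix_\alpha(\CH,n)=O(\log^2n)$ for every $\alpha>\gamma$, and
$\log\Nfix_\alpha(\CH,n)=O(\log n)$ for every $\alpha>4\gamma$.
\end{lemma}

We may assume $\beta<1/2$, since otherwise the constant $1/2$ is a cover. Let
$d=\max\{1,\fat_\gamma(\CH)\}$ and
$$\eta=(\beta-14\gamma)/7,\qquad\alpha=4\gamma+\eta,\qquad\alpha'=\gamma+\eta,\qquad a=2\alpha+4\alpha',$$
so that $\beta=a+2\gamma+\eta$. We use the notation of Section~\ref{sec-upper} with this mesh $\eta$.
For every nonempty $V\subset\CH$ fix a member $f_V\in V$, and put
$$
V^\uparrow_x=\{h\in V:h(x)>f_V(x)+\beta\},\quad
V^\downarrow_x=\{h\in V:h(x)<f_V(x)-\beta\},\quad V^\circ_x=V.
$$
For empty $V$ all three classes are empty. Let $\psi_n(V)=\E_{P\sim\nu^n}\log s(V,P)$. This is the mean
of $\Psi_n(V)$, and it is used only in the analysis. The key lemma says that when $V$ is concentrated
around $f_V$, a large deviation from $f_V$ lowers $\psi_n$ substantially at almost every point.

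\begin{lemma}\label{lem-rare}
Let $V\ne\emptyset$, and suppose $\nu\{x:|h(x)-f_V(x)|>a\}\le\theta$ for every $h\in V$. Then for all
$n\ge0$ and $w>0$,
$$
\nu\big\{x:\max\{\psi_n(V^\uparrow_x),\psi_n(V^\downarrow_x)\}>\psi_n(V)-w\big\}
\le2e^w\Big(2^d\theta+\frac{(Q+1)d}{n+1}\Big).
$$
\end{lemma}
\begin{proof}
Fix $P\in\CX^n$. For each pair $\pi$ counted by $s(V,P)$, fix at most $2^d$ members of $V$ that shatter
it. Let $E_\pi$ be the set of points at which one of them differs from $f_V$ by more than $a$. Then
$\nu(E_\pi)\le2^d\theta$.

Suppose that $\pi$ is also counted by $s(V^\uparrow_x,P)$ and that $x\notin E_\pi$. Then
$f_V(x)+\beta<1$. The interval $[f_V(x)+a+\gamma,\ f_V(x)+\beta-\gamma]$ lies in $[0,1]$ and has length
$\eta$, so it contains some $u\in\Gamma$. The members fixed for $\pi$ lie in $V^-_{x,u}$, while
$V^\uparrow_x\subset V^+_{x,u}$. Hence $V$ shatters the extension of $\pi$ by $x$ with witness $u$.
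Distinct pairs have distinct extensions, so
$$s(V^\uparrow_x,P)\le\sum_\pi1\{x\in E_\pi\}+s(V,Px)-s(V,P).$$
Divide by $s(V,P)$ and average over $P\sim\nu^n$ and $x\sim\nu$. By Lemma~\ref{lem-s}(iii), the last two
terms together contribute at most $(Q+1)\E\,\iota(V,P,x)$. By Lemma~\ref{lem-s}(iv) and symmetry,
$\E\,\iota(V,P,x)\le d/(n+1)$. Jensen's inequality now gives
$$
\int e^{\psi_n(V^\uparrow_x)-\psi_n(V)}\,d\nu(x)\le\E\,\frac{s(V^\uparrow_x,P)}{s(V,P)}
\le2^d\theta+\frac{(Q+1)d}{n+1}.
$$
The same holds for $V^\downarrow_x$. Apply Markov's inequality to both.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
We show by induction on $j\ge1$ that for all $T\ge2$ and $\delta\in(0,1)$
\begin{equation}\label{eq-ind}
\log\Nseq_\beta(\CH,T,\delta)\le O\big((\log T)^{1+1/j}+\log(1/\delta)\big).
\end{equation}
Implied constants may depend on $\CH,\gamma,\beta$ and $j$, but not on $\nu$, $T$ or $\delta$. The case
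$j=1$ follows from Theorem~\ref{th3}. Assume \eqref{eq-ind} for $j$, and write $\kappa=\log T$. If $T$
is bounded or $\log(1/\delta)\ge\kappa^2$, the case $j=1$ already gives the claim for $j+1$. So let $T$
be large and $\log(1/\delta)<\kappa^2$. Set
$$
w=\kappa^{j/(j+1)},\qquad B=\lceil\kappa^5\rceil,\qquad T'=\lceil e^{3w}\rceil,\qquad
M_0=\Big\lfloor\frac\kappa w+\frac{Ld(1+\kappa)}{w-2}\Big\rfloor+1,
$$
and define $\Psi_n$ by \eqref{eq-psi} with this $B$. For each integer $k\ge1$, the induction hypothesis
gives a cover $\CG_k$ of $\CH$ for horizon $T'$, scale $\beta$ and confidence $e^{-k}$, with
$\log|\CG_k|=O(w^{1+1/j}+k)$.

\emph{Plans.}
For each sequence of at most $T$ features, fix a list of $\Nfix_\alpha(\CH,T)$ functions that forms a
fixed design cover on it at scale $\alpha$. A \emph{plan} of length $M\le M_0$ consists of times
$0=t_0<t_1<\dots<t_M$, symbols $\sigma_i\in\{\uparrow,\downarrow,\circ\}$ and indices
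$c_i\in[\Nfix_\alpha(\CH,T)]$ for $i\in[M]$, subject to
$$t_i\le\bar t_i:=\min\big\{T,\lceil e^w(t_{i-1}+1)\rceil\big\}.$$
We call $(t_{i-1},t_i]$ \emph{phase} $i$, and call the plan \emph{complete} if $t_M=T$. There are at most
$e^\Lambda$ plans, where $\Lambda=M_0\log(6T\Nfix_\alpha(\CH,T))$. By Lemma~\ref{lem-aiyer},
$\Lambda=O(\kappa^2/w)$.

Given a plan, let $\phi_i$ be entry $c_i$ of the list for $\x^{t_i}$. Let $V_1=\CH$, and let $V_{i+1}$
consist of the members of $(V_i)^{\sigma_i}_{\x_{t_i}}$ that are within $\alpha$ of $\phi_i$ on
$\x^{t_i}$. With $n_i=\lfloor t_{i-1}/B\rfloor$, put
$$
R_i=\big\{x:\max\{\Psi_{n_i}((V_i)^\uparrow_x),\Psi_{n_i}((V_i)^\downarrow_x)\}>\Psi_{n_i}(V_i)-w\big\}.
$$
Define $R^*_i$ in the same way with $\psi$ for $\Psi$ and $w+2$ for $w$. Both sets are empty if $V_i$
is. The set $R_i$ is determined by $\x^{t_{i-1}}$ and $\z^{t_{i-1}}$, and $R_i^*$ by $\x^{t_{i-1}}$ and
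$\nu$. The \emph{substream} of phase $i$ is the sequence of features $\x_t\in R_i$ with
$t_{i-1}<t<t_i$. Let $U_i$ be the least $k$ such that $\CG_k$ covers all of $\CH$ on the first $T'$
entries of the substream, or on the whole substream if it is shorter.

\emph{Four events.}
We claim that each of the following fails with probability at most $\delta/8$.
\begin{itemize}
\item[(E1)] For all $0\le t\le T$ and all $h,f\in\CH$ that are within $2\alpha$ of each other on $\x^t$,
we have $\nu\{|h-f|>a\}\le\kappa^3/(t+1)$.
\item[(E2)] For every plan, every phase $i$ and all $t,n\le T$, each nonempty class $V$ among $V_i$,
$(V_i)^\uparrow_{\x_t}$ and $(V_i)^\downarrow_{\x_t}$ satisfies $|\Psi_n(V)-\psi_n(V)|\le1$.
\item[(E3)] For every plan and phase $i$, at most $2\bar t_i\,\nu(R_i^*)+\kappa^3$ times $t$ of the
phase have $\x_t\in R_i^*$.
\item[(E4)] For every plan, $\sum_iU_i\le U:=4M_0+2\Lambda+2\log(8/\delta)$.
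\end{itemize}

For (E1) we use double sampling, as in \citet[Appendix~B]{wu2022}. The statement is trivial for
$t+1\le\kappa^3$. For larger $t$, draw a second sample of size $t$. If $h,f$ violate (E1), then with
probability at least $1/2$ they differ by more than $a$ at $\kappa^3/4$ or more positions of the second
sample. Replace $h$ and $f$ by elements of a smallest fixed design cover at scale $\alpha'$ on the set
of all sampled points. These elements differ by more than $2\alpha+2\alpha'$ at the same positions, and
nowhere on the first sample. Now swap corresponding entries of the two samples independently with
probability $1/2$. For a given pair of cover elements, the pattern just described has probability at
most $2^{-\kappa^3/4}$. By Lemma~\ref{lem-aiyer} there are $e^{O(\kappa^2)}$ pairs. Summing over $t$,
(E1) fails with probability $e^{-\Omega(\kappa^3)}$.

For (E2), condition on $\x^T$. This fixes $e^{O(\kappa^2)}$ classes. For each of them, $\Psi_n(V)$ is an
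average of $B$ independent variables with values in $[0,O(\kappa)]$, by Lemma~\ref{lem-s}(i). By
Hoeffding's inequality and a union bound, (E2) fails with probability $e^{-\Omega(\kappa^3)}$. For (E3),
fix the plan and the phase, condition on $\x^{t_{i-1}}$, and apply Lemma~\ref{lem-mart} with
$\lambda=\kappa^3$. A union bound again gives $e^{-\Omega(\kappa^3)}$. These three bounds are below
$\delta/8$ because $\log(1/\delta)<\kappa^2$.

For (E4), fix a plan. Condition on the auxiliary sample, on $\x^{t_{i-1}}$, and on the set of times that
form the substream of phase $i$. The substream is then empty or i.i.d.\ from $\nu(\cdot\mid R_i)$. So
$U_i>k$ has conditional probability at most $e^{-k}$, and the conditional mean of $e^{U_i/2}$ is at most
$\sum_{k\ge1}e^{k/2-(k-1)}<e^2$. The variables $U_1,\dots,U_{i-1}$ are fixed by this conditioning. Hence
$\E\exp(\frac12\sum_iU_i)\le e^{2M_0}$. Markov's inequality and a union bound over plans give (E4).

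From now on assume (E1)--(E4).

\emph{Substreams are short.}
Consider any plan and any phase with $V_i\ne\emptyset$. Members of $V_i$ are within $2\alpha$ of each
other on $\x^{t_{i-1}}$. By (E1), Lemma~\ref{lem-rare} applies with $\theta=\kappa^3/(t_{i-1}+1)$. Since
$n_i+1\ge(t_{i-1}+1)/B$, it gives $\nu(R_i^*)=O(\kappa^5e^w/(t_{i-1}+1))$. By (E2), every feature
$\x_t\in R_i$ lies in $R_i^*$. By (E3), the substream has $O(\kappa^5e^{2w})$ entries. This is at most
$T'$ for large $T$, because $w\ge\sqrt\kappa$.

\emph{Every hypothesis has a complete plan.}
Given $h\in\CH$, we build a plan phase by phase. Let $t_i$ be the first $t\in(t_{i-1},\bar t_i]$ with
$\x_t\notin R_i$ and $|h(\x_t)-f_{V_i}(\x_t)|>\beta$, and let $\sigma_i\in\{\uparrow,\downarrow\}$ be the
direction of this deviation. If there is no such $t$, let $t_i=\bar t_i$ and $\sigma_i=\circ$. Choose
$c_i$ so that $\phi_i$ is within $\alpha$ of $h$ on $\x^{t_i}$. Then $h\in V_i$ for all $i$.

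Suppose that $t_{M_0}<T$. A phase with $\sigma_i=\circ$ has $t_i+1\ge e^w(t_{i-1}+1)$, so there are at
most $\kappa/w$ such phases. In any other phase $\x_{t_i}\notin R_i$, so (E2) and monotonicity give
$\psi_{n_i}(V_{i+1})\le\psi_{n_i}(V_i)-(w-2)$. In every phase
$\psi_{n_i}(V_{i+1})\le\psi_{n_i}(V_i)$, and Lemma~\ref{lem-s}(iii) and (iv) give
$$\psi_{n_{i+1}}(V_{i+1})\le\psi_{n_i}(V_{i+1})+Ld\sum_{n_i<n\le n_{i+1}}\frac1n.$$
The potential starts at $\psi_0(V_1)=0$ and stays nonnegative. So at most $Ld(1+\kappa)/(w-2)$ phases
have $\sigma_i\ne\circ$. The two counts add up to less than $M_0$, a contradiction. Thus the plan becomes
complete within $M_0$ phases.

\emph{The cover.}
Take a complete plan, positive integers $k_1,\dots,k_M$ with sum at most $U$, and functions
$g_i\in\CG_{k_i}$. These define a function $g(\x^t,\z^{t-1})$ as follows. At time $t_i$ it outputs
$\phi_i(\x_{t_i})$. At any other time $t$ of phase $i$, it applies $g_i$ to the substream so far if
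$\x_t\in R_i$, and otherwise outputs $f_{V_i}(\x_t)$, or $0$ if $V_i$ is empty. Let $\CG$ be the set of
all such functions. It does not depend on $\nu$.

For $h\in\CH$, take the plan built above and $k_i=U_i$, which (E4) permits. Since the substreams have at
most $T'$ entries, some $g_i\in\CG_{k_i}$ $\beta$-covers $h$ on the whole substream of phase $i$. At the
remaining times the output is within $\beta$ of $h$ by the choice of $t_i$ and $c_i$. So $\CG$ covers
all of $\CH$ with probability at least $1-\delta/2$.

There are at most $2^U$ sequences $(k_i)$ for each plan. Therefore
$$
\log|\CG|\le\Lambda+U+O(M_0w^{1+1/j}+U)=O\Big(\frac{\kappa^2}{w}+\kappa w^{1/j}+\log\frac1\delta\Big)
=O\Big(\kappa^{1+\frac1{j+1}}+\log\frac1\delta\Big).
$$
Lemma~\ref{lem-aux} now gives \eqref{eq-ind} for $j+1$. Taking $j\ge1/\epsilon$ proves the theorem.
\end{proof}

\end{document}
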